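Claude

*Autonomous unpublished manuscript*

Research Article

# A Short Proof of the Learning Rate for Indefinite Kernel Networks with $l^q$-Norm Regularization

We give a short, self-contained proof of the theorem of Qu and Sun on indefinite kernel networks with an $l^q$ penalty, $1\le q\le 2$. The estimator is compared with one explicit coefficient vector, and the sample error is absorbed into the penalty in a single step. The proof uses no auxiliary learning algorithm, no iteration, and no imported concentration theorem. It covers the full range of parameters and gives a larger exponent when $q<2$ and the regularity index is below one.

## 1. Introduction

The task of regression learning is to recover a conditional mean from finitely many observations. Let $\mathcal X\subset\mathbb R^n$ be compact, let $\mathcal Y\subset\mathbb R$, and let $\rho$ be a Borel probability measure on $\mathcal Z=\mathcal X\times\mathcal Y$ with marginal $\rho_{\mathcal X}$. We observe an independent sample $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^m$ from $\rho$ and wish to estimate $f_\rho(x)=\mathbb E(y\mid x)$.

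Write $P$ for integration against $\rho$, $P_{\mathbf z}$ for the average over the sample, and $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_{\mathcal X}}$. The generalization error and the empirical risk are $\mathcal E(f)=P(f(x)-y)^2$ and $\mathcal E_{\mathbf z}(f)=P_{\mathbf z}(f(x)-y)^2$. Their excess versions are

$$\mathcal D(f)=\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2,\qquad \mathcal D_{\mathbf z}(f)=\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_\rho).\tag{1}$$

Classical kernel machines penalize a reproducing kernel Hilbert space norm and therefore need a positive semidefinite kernel [1]. A coefficient based regularization kernel network (CRKN) penalizes the coefficients of $f_\alpha=\sum_{i=1}^m\alpha_iK(\cdot,x_i)$ instead, so any continuous $K:\mathcal X\times\mathcal X\to\mathbb R$ may be used. For $1\le q\le2$ and $\eta>0$, its output is $f_{\mathbf z}=f_{\alpha_{\mathbf z}}$, where

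$$\alpha_{\mathbf z}\in\arg\min_{\alpha\in\mathbb R^m}\Big\{\mathcal E_{\mathbf z}(f_\alpha)+\eta\|\alpha\|_{q,m}^q\Big\},\qquad \|\alpha\|_{q,m}^q=\frac1m\sum_{i=1}^m|m\alpha_i|^q.\tag{2}$$

An error analysis for such sample dependent schemes was set up in [2]. The $l^2$ penalty was treated in [3, 4] and the $l^1$ penalty in [5, 6]. Stepping stone arguments for the $l^1$ penalty appear in [7, 8], and sharper covering estimates in [9]. Regularization over a fixed Banach space is covered by the recent framework [10].

Qu and Sun [11, Theorem 2] obtained a rate for (2) for all $1\le q\le2$, with no clipping of $f_{\mathbf z}$ and no geometric condition on $\rho_{\mathcal X}$. Their proof is the only one we know of for that statement. It imports a localized concentration inequality from [6] and the error and norm bounds for the $l^2$ algorithm from [4]. It then shrinks a bound on $\|\alpha_{\mathbf z}\|_{q,m}$ by iteration.

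In this paper we dispense with all three ingredients. A second moment computation bounds the optimal value in (2). One chaining argument, given in full, bounds the sample error at all radii simultaneously. A deterministic inequality combines the two.

The individual devices are known. The symmetrization that retains a negative quadratic term, and its combination with Dudley's chaining [12], come from Liang, Rakhlin, and Sridharan [13]; Lemma 4 is an exponential moment variant of their chaining bounds. Normalizing by the size of the function is customary in penalized least squares [14, Chapter 10], and sample error bounds quadratic in the norm occur in [15]. The regularizing function in Proposition 6 is the usual one [3, 16]. Replacing its integral representation by a sample average is Maurey's idea [17], and explicit comparison functions have been used for kernel regularization before; see [18, 19] and compare [4, 7, 9]. Our contribution is the short route from these devices to the theorem.

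## 2. Assumptions and Main Results

We assume $\mathcal Y\subset[-M,M]$ for some $M>0$, so that $|f_\rho|\le M$, and we put $\kappa=\sup|K|$. Any measurable choice of minimizer in (2) is allowed. The following space, used in [6, 11], contains every $f_\alpha$ and does not depend on the sample.

**Definition 1.** Let $\mathcal H_1$ consist of the functions $f=\sum_{i\ge1}a_iK(\cdot,\bar x_i)$ with $\bar x_i\in\mathcal X$ and $\sum_i|a_i|<\infty$. The norm $\|f\|$ is the infimum of $\sum_i|a_i|$ over all such representations, and $B_1$ is the closed unit ball.

By this definition and the monotonicity of power means,

$$\|f\|_\infty\le\kappa\|f\|,\qquad \|f_\alpha\|\le\|\alpha\|_{1,m}\le\|\alpha\|_{q,m}\le\|\alpha\|_{2,m}.\tag{3}$$

Let $|\cdot|$ be the Euclidean norm. For $V\subset\mathbb R^k$, let $\mathcal N_2(V,\epsilon)$ be the covering number at radius $\epsilon$ in the metric $d_2(v,v')=|v-v'|/\sqrt k$. The *capacity condition* asks for constants $0<p<2$ and $c_p>0$ such that

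$$\log\mathcal N_2\big(\{(f(\bar x_i))_{i=1}^k:f\in B_1\},\epsilon\big)\le c_p\epsilon^{-p}\tag{4}$$

for all $\epsilon>0$, $k\in\mathbb N$, and $\bar x_1,\dots,\bar x_k\in\mathcal X$. In [11] the kernel is also assumed to be of class $C^s$; we need only continuity and (4).

Let $L_Kf(x)=\int K(x,\bar x)f(\bar x)\,d\rho_{\mathcal X}(\bar x)$ on $L^2_{\rho_{\mathcal X}}$. The positive operator $T=L_KL_K^*$ is the integral operator $L_{\tilde K}$ of $\tilde K(x,x')=\int K(x,\bar x)K(x',\bar x)\,d\rho_{\mathcal X}(\bar x)$. The *regularity condition* $L_{\tilde K}^{-\beta/2}f_\rho\in L^2_{\rho_{\mathcal X}}$ means that $f_\rho$ lies in the range of $T^{\beta/2}$. Since $T$ is bounded, it implies

$$f_\rho=T^{\theta/2}g\quad\text{for some }g\in L^2_{\rho_{\mathcal X}},\qquad\theta:=\min\{\beta,1\}.\tag{5}$$

The letter $C$ denotes positive constants that may change from line to line. They depend only on $M,\kappa,p,c_p,q,\theta,\|g\|_\rho$ and the exponent $t$ below, and never on $m$ or $\delta$.

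**Theorem 2.** *Let $1\le q\le2$. Assume (4) and the regularity condition with some $\beta>0$. Let $\eta=m^{-t}$ with $0<t<q/(2+p)$. Then*

$$\mathbb E\,\mathcal D(f_{\mathbf z})\le Cm^{-\gamma\theta},\qquad\text{where }\ \gamma=\frac{2t}{2\theta+q(1-\theta)}\ge t.\tag{6}$$

*In particular, for every $0<\delta<1$, with confidence $1-\delta$,*

$$\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)\le\tilde Cm^{-\gamma\theta}\le\tilde Cm^{-t\min\{\beta,1\}},\tag{7}$$

*where $\tilde C=C/\delta$ is independent of $m$.*

The outer inequality in (7) is Theorem 2 of [11]. We have $\gamma>t$ whenever $q<2$ and $\beta<1$.

The statement in [11] leaves the dependence of $\tilde C$ on $\delta$ unspecified, but the proof there produces a power of a logarithm. That feature follows from our argument once the scalar Bernstein inequality is added.

**Corollary 3.** *In (7) one may take $\tilde C=C\big(\log(4/\delta)\big)^{q/(q-2t)}$.*

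## 3. Basic Error Bounds of $l^q$-Regularization

Put $\lambda=m^{-\gamma}$ and $\nu=m^{p/(2+p)}$. Since $q\le2\theta+q(1-\theta)\le2$, we have $t\le\gamma\le2t/q<1$. Together with the definition of $\gamma$, this gives

$$m^{-1}\le\eta^{2/q}\le\lambda\le1,\qquad \eta\,\lambda^{q(\theta-1)/2}=\lambda^\theta.\tag{8}$$

Our error decomposition involves three random variables:

$$R=\|\alpha_{\mathbf z}\|_{q,m},\qquad \Delta=\mathcal D_{\mathbf z}(f_{\mathbf z})+\eta R^q,\qquad \Gamma=\sup_{f\in\mathcal H_1}\frac{\mathcal D(f)-3\mathcal D_{\mathbf z}(f)}{(1+\|f\|)^2}.$$

Write $x_+=\max\{x,0\}$. Because $\|f_{\mathbf z}\|\le R$, the definitions give

$$\mathcal D(f_{\mathbf z})\le3\Delta-3\eta R^q+\Gamma_+(1+R)^2.\tag{9}$$

We first bound $\Gamma$. Let $\sigma=(\sigma_i)_{i=1}^m$ be independent uniform signs. The inequality $\cosh x\le e^{x^2/2}$ gives

$$\mathbb Ee^{\langle\sigma,v\rangle}\le e^{|v|^2/2},\qquad v\in\mathbb R^m.\tag{10}$$

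**Lemma 4.** *Let $V\subset\mathbb R^m$ be nonempty, with $\log\mathcal N_2(V,\epsilon)\le a\epsilon^{-p}$ for $0<\epsilon\le1$. Then*

$$\log\mathbb E\exp\sup_{v\in V}\big\{\langle\sigma,v\rangle-2|v|^2\big\}\le\Big(2+\frac{a+9}{1-2^{p/2-1}}\Big)\nu.$$

*Proof.* For $j\ge0$, cover $V$ at radius $2^{-j}m^{-1/(2+p)}$. This yields a map $\pi_j$ on $V$ that takes at most $\exp(a2^{jp}\nu)$ values and satisfies $|v-\pi_jv|\le2^{-j}\sqrt\nu$. Set

$$S_0=\max_{v\in V}\big\{\langle\sigma,\pi_0v\rangle-|\pi_0v|^2\big\},\qquad S_j=\max_{v\in V}\langle\sigma,\pi_jv-\pi_{j-1}v\rangle\quad(j\ge1).$$

For $j\ge1$, the maximum involves at most $\exp(2a2^{jp}\nu)$ vectors, each of length at most $3\cdot2^{-j}\sqrt\nu$. In particular, $\sum_jS_j$ converges uniformly. Since $\pi_jv\to v$ and $|\pi_0v|^2\le2|v|^2+2\nu$, the supremum in the lemma is at most $2\nu+\sum_{j\ge0}S_j$.

Take the weights $w_j=2^{-1-j(1+p/2)}$, so that $w_0=1/2$ and $\sum_{j\ge0}w_j\le1$. Bound each maximum of exponentials by their sum and apply (10). This gives $w_0\log\mathbb Ee^{S_0/w_0}\le a\nu/2$ and, for $j\ge1$,

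$$w_j\log\mathbb Ee^{S_j/w_j}\le2a2^{jp}\nu\,w_j+\frac{9\cdot4^{-j}\nu}{2w_j}=(a+9)\,2^{-j(1-p/2)}\nu.$$

By Hölder's inequality, $\log\mathbb Ee^{\sum_jS_j}\le\sum_jw_j\log\mathbb Ee^{S_j/w_j}$. Summing the geometric series finishes the proof. $\square$

**Proposition 5.** *Under (4), there is $c>0$, depending only on $\kappa$ and $M$, such that $\mathbb Ee^{cm\Gamma}\le e^{C\nu}$.*

*Proof.* Let $\xi=y-f_\rho(x)$, so that $|\xi|\le2M$ and $\mathbb E(\xi\mid x)=0$. For $f\in\mathcal H_1$, define

$$s_f=\frac1{1+\|f\|},\qquad u_f=s_f\,(f-f_\rho),\qquad\psi_f=2u_f\,(u_f-3s_f\xi).$$

Then $s_ff\in B_1$ and $|u_f|\le\kappa+M$. Hence $|\psi_f|\le A|u_f|$ with $A=2(\kappa+7M)$. From $s_f^2\mathcal D(f)=Pu_f^2$ and $s_f^2\mathcal D_{\mathbf z}(f)=P_{\mathbf z}(u_f^2-2s_f\xi u_f)$ we obtain the identity

$$\Gamma=\sup_f\big\{(P-P_{\mathbf z})\psi_f-(P+P_{\mathbf z})u_f^2\big\}.\tag{11}$$

The suprema in this proof are measurable, because the expressions depend continuously on the point $(s_ff,s_f)$ of the separable space $C(\mathcal X)\times[0,1]$.

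Let $\mathbf z'$ be an independent copy of $\mathbf z$. Put $c=1/(4A^2)$ and define $v_f\in\mathbb R^m$ by $v_{f,i}=c\,(\psi_f(z_i')-\psi_f(z_i))$. The choice of $c$ ensures that

$$2v_{f,i}^2\le c\,\big(u_f(x_i')^2+u_f(x_i)^2\big).$$

Writing $P=\mathbb E_{\mathbf z'}P_{\mathbf z'}$ in (11), we get $cm\Gamma\le\mathbb E_{\mathbf z'}\sup_f\{\sum_iv_{f,i}-2|v_f|^2\}$. Exchanging $z_i$ and $z_i'$ preserves the joint distribution and changes the sign of $v_{f,i}$ for every $f$. Therefore, by Jensen's inequality,

$$\mathbb Ee^{cm\Gamma}\le\mathbb E_{\mathbf z,\mathbf z'}\mathbb E_\sigma\exp\sup_f\big\{\langle\sigma,v_f\rangle-2|v_f|^2\big\}.\tag{12}$$

Fix $\mathbf z,\mathbf z'$ and let $V=\{v_f:f\in\mathcal H_1\}$. The value $\psi_f(z)$ is a quadratic polynomial in $(s_ff(x),s_f)\in[-\kappa,\kappa]\times[0,1]$ whose coefficients are bounded in terms of $M$. It is thus $C$-Lipschitz in this pair, uniformly in $z$.

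For $0<\epsilon\le1$, cover $B_1$ at radius $\epsilon$ on the $2m$ inputs by (4), and cut $[0,1]$ into at most $2/\epsilon$ intervals of length at most $\epsilon$. This splits $V$ into at most $(2/\epsilon)\exp(c_p\epsilon^{-p})$ sets of $d_2$-diameter at most $C\epsilon$. As $\log(2/\epsilon)\le C\epsilon^{-p}$, Lemma 4 applies to $V$ with $a$ depending only on $\kappa,M,p,c_p$. Inserting its bound into (12) proves the claim. $\square$

Next we bound $\Delta$ by testing (2) on a vector that does not involve the outputs $y_i$.

**Proposition 6.** *Under (5), we have $\mathbb E\Delta\le C\lambda^\theta$.*

*Proof.* Let $\phi=(T+\lambda)^{-1}f_\rho$, and define the continuous functions $h=L_K^*\phi$ and $f_\lambda=L_Kh$. Then $f_\rho-f_\lambda=\lambda\phi$ in $L^2_{\rho_{\mathcal X}}$ and $\|h\|_\rho^2=\langle T\phi,\phi\rangle_\rho$. Since $\mu^\theta\lambda^{1-\theta}\le\mu+\lambda$ for $\mu\ge0$, the spectral theorem gives

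$$\|f_\lambda-f_\rho\|_\rho^2+\lambda\|h\|_\rho^2=\lambda\big\langle(T+\lambda)^{-1}T^\theta g,g\big\rangle_\rho\le\lambda^\theta\|g\|_\rho^2.\tag{13}$$

Take $\hat\alpha_i=h(x_i)/m$ and $\hat f=f_{\hat\alpha}$. The minimality of $\alpha_{\mathbf z}$ and (3) imply

$$\Delta\le P_{\mathbf z}(\hat f-f_\rho)^2-2P_{\mathbf z}\big[\xi(\hat f-f_\rho)\big]+\eta\,(P_{\mathbf z}h^2)^{q/2}.\tag{14}$$

The middle term has mean zero, since $\hat f$ depends only on the inputs. By Jensen's inequality, (13), and (8), the last term has mean at most $\eta\|h\|_\rho^q\le\|g\|_\rho^q\lambda^\theta$.

For the first term, fix $j$ and write

$$\hat f(x_j)-f_\lambda(x_j)=\frac1m\sum_{i=1}^m\zeta_{ij},\qquad\zeta_{ij}=K(x_j,x_i)h(x_i)-f_\lambda(x_j).\tag{15}$$

These summands are orthogonal. Indeed, of two distinct indices $i,k$, one differs from $j$, say $i$. Then $\zeta_{ij}$ integrates to zero in $x_i$, while $\zeta_{kj}$ does not involve $x_i$.

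Moreover, $\|f_\lambda\|_\infty\le\kappa\|h\|_\rho$, so $\mathbb E\zeta_{ij}^2\le4\kappa^2\|h\|_\rho^2$ for every $i$, including $i=j$. Hence

$$\mathbb EP_{\mathbf z}(\hat f-f_\rho)^2\le2\|f_\lambda-f_\rho\|_\rho^2+\frac{8\kappa^2}{m}\|h\|_\rho^2\le C\lambda^\theta,$$

by (13) and $1/m\le\lambda$. $\square$

## 4. Refined Error Bound by Absorption

The sample error in (9) grows like $R^2$ and the penalty only like $R^q$. The trivial bound on $R$ is already enough for the penalty to dominate, which is why no iteration is needed.

*Proof of Theorem 2.* Testing (2) on $\alpha=0$ gives $R\le R_0:=(M^2/\eta)^{1/q}$. Put $\tau=M^2/R_0^2=M^{2-4/q}\eta^{2/q}$. Since $q\le2$,

$$\tau R^2=M^2(R/R_0)^2\le M^2(R/R_0)^q=\eta R^q.$$

Thus $\tau(1+R)^2\le2\tau+2\eta R^q$. Inserting $\Gamma_+\le\tau+(\Gamma-\tau)_+$ into (9) yields

$$\mathcal D(f_{\mathbf z})\le3\Delta+2\tau+(1+R_0)^2(\Gamma-\tau)_+.\tag{16}$$

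Here $\mathbb E\Delta\le C\lambda^\theta$ by Proposition 6, and $\tau\le C\lambda\le C\lambda^\theta$ by (8). For the last term, $x_+\le e^x$ and Proposition 5 give

$$cm\,\mathbb E(\Gamma-\tau)_+\le\mathbb Ee^{cm(\Gamma-\tau)}\le\exp\big(Cm^{p/(2+p)}-cM^{2-4/q}m^{1-2t/q}\big).\tag{17}$$

The hypothesis $t<q/(2+p)$ says exactly that $1-2t/q>p/(2+p)$. So the right side of (17) decays faster than every power of $m$, whereas $R_0$ grows polynomially. Taking expectations in (16) proves (6). As $\mathcal D(f_{\mathbf z})\ge0$, Markov's inequality gives (7). $\square$

The rest of this section concerns only the dependence of the constant on $\delta$.

*Proof of Corollary 3.* We use Bernstein's inequality [20, Theorem 2.10] in the following form. If $U_1,\dots,U_m$ are independent, $|U_i|\le b$, and $\frac1m\sum_i\mathbb EU_i^2\le r^2$, then with probability at least $1-2e^{-m\lambda}$,

$$\Big|\frac1m\sum_{i=1}^m(U_i-\mathbb EU_i)\Big|\le r\sqrt{2\lambda}+b\lambda.$$

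By (13), we have $\|h\|_\infty\le\kappa\|\phi\|_\rho\le C\lambda^{\theta/2-1}$ and $\|f_\lambda-f_\rho\|_\infty\le\kappa\|h\|_\rho+M\le C\lambda^{(\theta-1)/2}$. We apply the inequality in three ways.

(a) Let $F=(f_\lambda-f_\rho)^2+\lambda h^2$, so that $PF\le C\lambda^\theta$. Take $U_i=F(x_i)$, with $b=C\lambda^{\theta-1}$ and $r^2=C\lambda^{2\theta-1}$. This gives $P_{\mathbf z}F\le C\lambda^\theta$.

(b) For each $j$, condition on $x_j$ and take $U_i=\zeta_{ij}$ for $i\ne j$ and $U_j=0$, with $b=C\lambda^{\theta/2-1}$ and $r=C\lambda^{(\theta-1)/2}$. The omitted term in (15) satisfies $|\zeta_{jj}|/m\le b\lambda$. This gives $|\hat f(x_j)-f_\lambda(x_j)|\le C\lambda^{\theta/2}$.

(c) Condition on inputs for which (a) and all the bounds (b) hold, so that $P_{\mathbf z}(\hat f-f_\rho)^2\le C\lambda^\theta$. Take $U_i=\xi(z_i)(\hat f-f_\rho)(x_i)$, with $b=C\lambda^{(\theta-1)/2}$ and $r=C\lambda^{\theta/2}$. The middle term of (14) is then at most $C\lambda^{(\theta+1)/2}\le C\lambda^\theta$.

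By (14) and (8), $\Delta\le C\lambda^\theta$ outside an event of probability at most $(2m+4)e^{-m\lambda}$. Also, $\mathbb P(\Gamma>\tau)$ is at most the right side of (17). Since $m\lambda\ge m^{1-2t/q}$, inequality (16) gives

$$\mathbb P\big\{\mathcal D(f_{\mathbf z})>C\lambda^\theta\big\}\le C\exp\big(-m^{1-2t/q}/C\big).\tag{18}$$

If the right side is at most $\delta$, we are done. Otherwise, with $\ell=\log(4/\delta)\ge1$, we have $m^{1-2t/q}\le C\ell$, and therefore $\lambda^{-\theta}\le m^{2t/q}\le C\ell^{2t/(q-2t)}$. By Proposition 5, with confidence $1-\delta$,

$$\Gamma\le\frac{C\nu+\ell}{cm}\le C\ell\tau.$$

Testing (2) on $\alpha=0$ shows that $\Delta\le M^2$. On this event, (9) thus gives

$$\mathcal D(f_{\mathbf z})\le3M^2+C\ell\tau(1+R_0)^2\le C\ell\le C\ell^{q/(q-2t)}\lambda^\theta.\qquad\square$$
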